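\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue,hypertexnames=false]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\nv}{\mathrm{nv}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sada}{\mathrm{sada}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\convp}{\xrightarrow{p}}
\newcommand{\convd}{\xrightarrow{d}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

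\title{A Short Proof of Safety and Adaptivity for the Aggregation of Multiple Black-Box Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When only $n$ of $N$ units are labeled, predictions from several black-box models can supply part of the missing information. The SADA estimator of \citet{Shan2025} combines such predictions with two guarantees: (i) its asymptotic variance is at most that of the labeled-only estimator; and (ii) if one prediction is ideal, it matches the oracle estimator or the semiparametric efficiency bound. We give a short, self-contained proof of both under weaker assumptions. One orthogonal decomposition gives the variance statements. One exact fixed-point equation gives the existence, rate and expansion of the estimator. No empirical process theory is used, and the score need only be differentiable at the true parameter. We also find the range of validity of the oracle guarantee. With the plug-in weight of Shan et al., it holds for all admissible distributions if and only if $N=O(n)$. With the labeled-sample least squares weight, it holds for every $N$.
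\end{abstract}

\section{Introduction}

Outcomes are often costly to measure, whereas covariates and machine-generated predictions are plentiful. Prediction-powered inference (PPI) uses a small labeled sample to correct the bias of such predictions \citep{PPI}. \citet{Shan2025} proposed SADA, which adds several predictions to an estimating equation through an estimated matrix of weights. Their main result is that this estimator is \emph{safe}: it is asymptotically normal, with a variance no larger than that of the labeled-only estimator (their Theorem~3.1). From this they deduce that it is \emph{adaptive}: it makes full use of an ideal prediction without being told which one it is (their Theorem~3.2).

Their proof has three separate parts. First, the equation is expanded at an intermediate point, and a uniform law of large numbers is invoked for the Jacobian. The existence of a consistent root is taken as given. Second, consistency of the weight is proved moment by moment, through mean value and Cauchy--Schwarz bounds. Third, the optimal weight is found by completing a matrix square, and is evaluated at an ideal prediction by block inversion.

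In this paper, we replace these parts by two identities. The first is algebraic. Regress the true score on the predicted scores, with fitted part $g$ and residual $e$. At the true parameter, the optimally weighted estimating function is
\[
(\text{mean of $e$ over the $n$ labeled units})+(\text{mean of $g$ over all $N$ units}),
\]
and the two means are uncorrelated. The second is analytic. Writing the derivative in Carath\'eodory's form turns the estimating equation $\Psi(\theta)=0$ into
\[
\theta=\theta^*-\wh H(\theta)^{-1}\Psi(\theta^*),
\]
with no remainder. Both $\wh H$ and the estimated weight are built from averages of continuous, dominated functions, and are needed only on a ball shrinking to $\theta^*$. A single dominated convergence argument therefore handles both.

We make three contributions. First, we prove the safety theorem in about a page, including the existence of the estimator, and read off the optimal weight and adaptivity from the same identities. Second, we weaken the assumptions to differentiability at one point and a first moment for the difference quotients. Third, we show that the oracle part of the adaptivity theorem, which was stated without a condition on $N/n$, needs one, and we find the exact condition.

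\subsection{Related work}

\paragraph{Semi-supervised learning and PPI.}
\citet{PPIpp} introduced an estimated scalar weight into PPI, and \citet{ZBC2019} studied least squares adjustment of a semi-supervised mean. Besides \citet{Shan2025}, the closest results are those of \citet{XWS2025} and \citet{LeeKim2026}. The former obtain a safe estimator by projection, assuming an asymptotically linear initial estimator and a Donsker condition. The latter treat one prediction with a fixed weight, prove consistency through uniform convergence, and derive the efficiency bound. \citet{Mani2025} compute the finite-sample cost of estimating the weight for a mean. This cost is also the cause of the failure in Proposition~\ref{prop:sharp}.

\paragraph{Double sampling and missing data.}
Splitting a variance into a residual part of order $1/n$ and a fitted part of order $1/N$ is classical in double sampling; see \citet[Chapter~12]{Cochran1977} and \citet{ChenChen2000}, and \citet{Mozer2026} for the link between survey estimators and PPI. \citet[Remark~1]{Shan2025} describe the projection as intuition for mean estimation. The efficient influence function is that of \citet{RRZ1994}.

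\paragraph{Estimating equations.}
Our analytic ingredients are also classical. Carath\'eodory's form of the derivative is presented by \citet{Kuhn1991} and, in several variables, by \citet{AcostaDelgado1994}. The use of Brouwer's theorem to produce a root goes back to \citet{AitchisonSilvey1958}; \citet{JacodSorensen2018} review the general theory of consistent roots. Our Lemma~\ref{lem:lln} and its proof are essentially Lemma~4.3 of \citet{NeweyMcFadden1994}. Our contribution is to arrange the argument so that this elementary lemma is the only approximation result needed.

\subsection{Paper organization}
Section~\ref{sec:setup} describes the data. Section~\ref{sec:inference} defines the estimator and states the results, and Section~\ref{sec:discussion} compares the proofs. The Supplement contains the proofs in full.

\subsection{Notations}
Vectors are columns, $u^{\otimes2}=uu^\top$, and $\|\cdot\|$ is the Euclidean or operator norm. The relation $A\preceq B$ means that $B-A$ is positive semi-definite. For a function $a$ of one observation, $P_ma=m^{-1}\sum_{i=1}^m a(Z_i)$ is its mean over the \emph{first} $m$ units. Limits are taken as $n\to\infty$, with $N=N(n)>n$ arbitrary unless stated otherwise.

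\section{Setup}\label{sec:setup}
Let $Z=(X,Y,\wh Y_1,\dots,\wh Y_K)$ consist of covariates, an outcome and a fixed number $K$ of predictions. Let $Z_1,\dots,Z_N$ be independent copies of $Z$, with $Y_i$ observed only for $i\le n$. The target $\theta^*\in\Theta\subset\mR^p$ solves $\mE\,s(X,Y;\theta^*)=0$ for a given $\mR^p$-valued score. Write
\[
s(\theta)=s(X,Y;\theta),\qquad
\calS(\theta)=\{s(X,\wh Y_1;\theta)^\top,\dots,s(X,\wh Y_K;\theta)^\top\}^\top,
\]
and omit the argument when $\theta=\theta^*$. The scores $s$ and $\calS$ are square integrable. Put
\[
H=\mE\{\partial s(\theta^*)/\partial\theta^\top\},\qquad V=\var(\calS),\qquad \Sigma_\nv=\var(s).
\]
As in \citet{Shan2025}, $H$ and $V$ are assumed nonsingular. A \emph{consistent root} of a random function $\Psi$ is a sequence $\wh\theta\convp\theta^*$ such that $\Psi(\wh\theta)=0$ with probability tending to one.

\section{SADA for inference}\label{sec:inference}
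For a $Kp\times p$ weight $\calW$, the estimating function of \citet{Shan2025} is
\[
P_ns(\theta)+\calW^\top\Big\{\frac1{N-n}\sum_{i=n+1}^N\calS_i(\theta)-P_n\calS(\theta)\Big\}.
\]
The substitution $\calW=(1-n/N)B$ turns it into
\begin{equation}\label{eq:psi}
\Psi_B(\theta)=P_ns(\theta)+B^\top(P_N-P_n)\calS(\theta).
\end{equation}
The labeled-only estimator $\wh\theta^\nv$ is a consistent root of $\Psi_0$. Define the coefficient, fitted part and residual of the regression of $s$ on $\calS$ by
\[
B^*=V^{-1}\mE(\calS s^\top),\qquad g=B^{*\top}(\calS-\mE\calS),\qquad e=s-g.
\]
Thus $e$ and $g$ have mean zero, and $B^*$ is the only solution of
\begin{equation}\label{eq:normal}
\cov(\calS,\,s-B^\top\calS)=0.
\end{equation}
Set
\[
\Sigma_g=\var(g)=\mE(s\calS^\top)V^{-1}\mE(\calS s^\top)\succeq0,\qquad
\Sigma_\opt=\Sigma_\nv-\frac{N-n}{N}\Sigma_g.
\]

\begin{proposition}\label{prop:weight}
For every constant matrix $B$,
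\begin{equation}\label{eq:split}
\Psi_B(\theta^*)=P_ne+P_Ng+(B-B^*)^\top(P_N-P_n)\calS,
\end{equation}
and the three terms are centered and pairwise uncorrelated. Hence
\[
n\var\{\Psi_B(\theta^*)\}=\Sigma_\opt+\frac{N-n}{N}(B-B^*)^\top V(B-B^*),
\]
which is uniquely minimized in the order $\preceq$ at $B=B^*$.
\end{proposition}

The proof is in Section~\ref{sec:pf_weight}. Together with Theorem~\ref{thm:safety}(i) below, this recovers the optimal weight $\calW^\opt=(1-n/N)B^*$ of \citet[Proposition~1]{Shan2025}.

A SADA estimator $\wh\theta^\sada$ is a consistent root of $\Psi_{\wh B}$, where $\wh B$ is any consistent estimator of $B^*$. Given a pilot estimator $\wt\theta\convp\theta^*$, two choices are
\begin{equation}\label{eq:plugin}
\wh B_m=\Big[P_m\{\calS(\wt\theta)^{\otimes2}\}-\{P_m\calS(\wt\theta)\}^{\otimes2}\Big]^{-1}
P_n\{\calS(\wt\theta)s(\wt\theta)^\top\},\qquad m\in\{n,N\},
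\end{equation}
with $\wh B_m=0$ if the inverse does not exist. The plug-in weight displayed by \citet{Shan2025} corresponds to $\wh B_N$. When $\wt\theta=\wh\theta^\nv$, the matrix $\wh B_n$ is the usual least squares coefficient in the labeled sample.

\subsection{Illustration with mean estimation}\label{ssec:mean}
For $s(x,y;\theta)=y-\theta$, the function $\Psi_B$ is affine with slope $-1$, so its root is exactly $\theta^*+\Psi_B(\theta^*)$.

\paragraph{Safety.}
The error of the labeled mean is $P_ne+P_ng$. At $B=B^*$ the error is $P_ne+P_Ng$. The only change is that $g$ is averaged over more units, which lowers the variance by $(1/n-1/N)\var(g)$.

\paragraph{Adaptivity.}
If one prediction equals $Y$, then $e=0$ and the root at $B^*$ is the oracle mean $P_NY$. Estimating the weight can spoil this. Take $K=1$, $\wh Y_1\equiv Y$ and $\wt\theta=P_nY$, and let $v_m=P_m(Y^2)-(P_mY)^2$. Then $\wh B_n=1$ whenever $v_n>0$, whereas $\wh B_N=v_n/v_N$ gives
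\begin{equation}\label{eq:mean}
\wh\theta^\sada=P_NY+\frac{v_N-v_n}{v_N}\,(P_n-P_N)Y.
\end{equation}
The last term is $o_p(n^{-1/2})$, but it need not be $o_p(N^{-1/2})$.

\subsection{Theoretical guarantees}
Let $F(\theta)=\{s(\theta)^\top,\calS(\theta)^\top\}^\top$.

\begin{assumption}\label{ass}
There is a closed ball $\Theta_0\subset\Theta$ of positive radius, centered at $\theta^*$, such that (i) almost surely, $F$ is continuous on $\Theta_0$ and differentiable at $\theta^*$; (ii) $\mE\sup_{\Theta_0}\|F(\theta)\|^2<\infty$; and (iii) $\|F(\theta)-F(\theta^*)\|\le M\|\theta-\theta^*\|$ on $\Theta_0$ for some $M=M(Z)$ with $\mE M<\infty$.
\end{assumption}

Assumption~1 of \citet{Shan2025} implies this one. It places $\theta^*$ in the interior of $\Theta$, contains (ii), and requires a derivative throughout a neighborhood with a square-integrable envelope, which can serve as $M$.

\begin{theorem}[Safety]\label{thm:safety}
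Let Assumption~\ref{ass} hold.

(i) If $\wh B\convp B$ for a constant matrix $B$, then $\Psi_{\wh B}$ has a consistent root, and every consistent root satisfies
\[
\wh\theta-\theta^*=-H^{-1}\Psi_B(\theta^*)+o_p(n^{-1/2}).
\]
Both estimators in \eqref{eq:plugin} converge in probability to $B^*$.

(ii) The mean squared error matrices of the leading terms for $\wh\theta^\sada$ and $\wh\theta^\nv$ are, respectively, the two sides of
\[
n^{-1}H^{-1}\Sigma_\opt H^{-\top}\preceq n^{-1}H^{-1}\Sigma_\nv H^{-\top}.
\]
Along every subsequence on which $n/N\to\pi\in[0,1]$,
\[
\sqrt n(\wh\theta^\sada-\theta^*)\convd\calN\big(0,\;H^{-1}\{\Sigma_\nv-(1-\pi)\Sigma_g\}H^{-\top}\big).
\]
\end{theorem}

The proof is in Section~\ref{sec:pf_safety}. The next theorem, proved in Section~\ref{sec:pf_adapt}, treats the two cases in which the regression of $s$ on $\calS$ selects a single prediction. Let $\mu=\mE(s\mid X)$.

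\begin{theorem}[Adaptivity]\label{thm:adapt}
Let Assumption~\ref{ass} hold.

(i) Suppose $\wh Y_k\equiv Y$ for some $k$. Then $\Sigma_g=\Sigma_\nv$. If $\sqrt{N/n}\,(\wh B-B^*)\convp0$, then
\[
\sqrt N(\wh\theta^\sada-\theta^*)=-H^{-1}\sqrt N\,P_Ns+o_p(1)\convd\calN(0,H^{-1}\Sigma_\nv H^{-\top}),
\]
and the leading mean squared error is $N^{-1}H^{-1}\Sigma_\nv H^{-\top}$. The condition on $\wh B$ holds for every consistent $\wh B$ when $N=O(n)$. It holds for every $N$ when $\wh B=\wh B_n$ and $\wt\theta=\wh\theta^\nv$.

(ii) Suppose $n/N\to\pi\in(0,1)$ and all predictions are functions of $X$. With $R$ the labeling indicator, the efficient influence function for $\theta^*$ is
\[
\Phi=-H^{-1}\{R\pi^{-1}(s-\mu)+\mu\}.
\]
If $s(X,\wh Y_k;\theta^*)=\mu$ for some $k$, then $\sqrt N(\wh\theta^\sada-\theta^*)\convd\calN\{0,\mE(\Phi^{\otimes2})\}$, so the semiparametric efficiency bound is attained.
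\end{theorem}

\citet{Shan2025} state part (i) with no condition on $N/n$. They derive it from an expansion with remainder $o_p(n^{-1/2})$, which suffices when $N=O(n)$. For their plug-in weight the claim is false in every other regime, as the following result shows; see Section~\ref{sec:pf_sharp}.

\begin{proposition}\label{prop:sharp}
For the estimator \eqref{eq:mean}, the sequence $\sqrt N(\wh\theta^\sada-\theta^*)$ is not bounded in probability (i) for $Y\sim\calN(0,1)$, whenever $N/n^2\to\infty$; and (ii) for some fixed law of $Y$ with mean zero and variance one, whenever $N/n$ is unbounded. Both examples satisfy Assumption~1 of \citet{Shan2025} with $\Theta=[-1,1]$.
\end{proposition}

\begin{remark}[Interpretation]
Our statements make two conventions of the original proof explicit. First, the mean squared error ``up to a negligible term'' is that of the leading term of the expansion, which is the quantity computed there. Second, the estimator is a consistent root. Since we prove that one exists, the theorems apply to the root whenever it is unique, and otherwise to a root nearest a consistent pilot.

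Some choice of root is needed even under the original assumptions. Let $\Theta=[-1,2]$, $\wh Y_1\equiv Y\sim\calN(0,1)$ and $s(x,y;\theta)=y-\tau(\theta)$, where $\tau(\theta)=\theta-\frac32\ind(\theta>1)$ except that $\tau(\frac32)=1$. The only population root is $0$, yet each small nonzero sample root $\wh\theta$ comes with a second root $\wh\theta+\frac32$.
\end{remark}

\section{Discussion}\label{sec:discussion}
Table~\ref{tab:compare} lists what replaces each step of the original argument. Beyond basic rules for limits, the proof of Theorem~\ref{thm:safety} uses the ordinary law of large numbers, the Lindeberg--Feller theorem and Brouwer's theorem. The last is needed only for the existence of a root. Assumption~\ref{ass} provides neither the Jacobian near $\theta^*$ used by \citet{Shan2025} nor the square-integrable Lipschitz constant used by \citet{XWS2025}. It covers, for example, Huber's location score with continuously distributed outcomes and predictions.

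\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
Step & \citet{Shan2025} & This paper\\
\midrule
Consistent root & taken as given & equation \eqref{eq:fixed}\\
Expansion & Taylor expansion, cited uniform law & equation \eqref{eq:fixed}, Lemma~\ref{lem:lln}\\
Consistent weight & separate bounds for each moment & Lemma~\ref{lem:lln} again\\
Optimal variance & completing a matrix square & uncorrelated terms in \eqref{eq:split}\\
Ideal prediction & block matrix inversion & substitution in \eqref{eq:normal}\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:adapt} and Proposition~\ref{prop:sharp} also bear on practice. To keep the oracle guarantee when $N$ is much larger than $n$, one can compute both factors of the weight from the labeled sample, so that their errors cancel at a perfect prediction. We have not treated the excess risk bound in Section~4 of \citet{Shan2025}, which concerns a different estimator under different assumptions.

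\clearpage
\section*{SUPPLEMENT}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proof of Proposition~\ref{prop:weight}}\label{sec:pf_weight}
\begin{proof}
Substituting $s=e+g$ and $B^{*\top}(P_N-P_n)\calS=(P_N-P_n)g$ in \eqref{eq:psi} gives \eqref{eq:split}. Since the units are independent,
\[
\cov(P_la,P_mb)=\cov(a,b)/\max(l,m).
\]
By \eqref{eq:normal}, $e$ is uncorrelated with $\calS$ and $g$, so the first term of \eqref{eq:split} is uncorrelated with the others. The second and third are uncorrelated because $\cov(P_Ng,P_N\calS)=\cov(P_Ng,P_n\calS)$. Now add the variances, using $\var(e)=\Sigma_\nv-\Sigma_g$ and $\var\{(P_N-P_n)\calS\}=(1/n-1/N)V$. The minimizer is unique because $V$ is positive definite.
\end{proof}

\section{Proof of Theorem~\ref{thm:safety}}\label{sec:pf_safety}
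For constants $\delta_n\to0$, let $\Theta_n=\{\theta:\|\theta-\theta^*\|\le\delta_n\}$. Any given consistent estimator lies in $\Theta_n$ with probability tending to one, provided $\delta_n\to0$ slowly enough.

\begin{lemma}\label{lem:lln}
Let $a(\theta)=a(Z;\theta)$ be almost surely continuous on $\Theta_0$, with $\mE\sup_{\Theta_0}\|a(\theta)\|<\infty$. For any $\delta_n\to0$ and $m\in\{n,N\}$, we have $\sup_{\Theta_n}\|P_ma(\theta)-\mE a(\theta^*)\|\convp0$.
\end{lemma}

\begin{proof}
Put $\rho_n=\sup_{\Theta_n}\|a(\theta)-a(\theta^*)\|$. The supremum is at most $\|P_ma(\theta^*)-\mE a(\theta^*)\|+P_m\rho_n$. The first term is $o_p(1)$ by the law of large numbers. The second has mean $\mE\rho_n$, which tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safety}]
\emph{Part (i).} Let $\dot F$ be the derivative of $F$ at $\theta^*$, write $h=\theta-\theta^*$, and define
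\begin{equation}\label{eq:slope}
D(\theta)=\dot F+\frac{\{F(\theta)-F(\theta^*)-\dot Fh\}\,h^\top}{\|h\|^2}\quad(h\ne0),\qquad D(\theta^*)=\dot F.
\end{equation}
Then $F(\theta)=F(\theta^*)+D(\theta)h$ exactly. By Assumption~\ref{ass}, $D$ is continuous on $\Theta_0$; at $\theta^*$ this is the definition of the derivative. Also $\|\dot F\|\le M$, so $\|D\|\le3M$. Let $D_s$ and $D_{\calS}$ be the rows of $D$ belonging to $s$ and $\calS$. Then
\[
\Psi_{\wh B}(\theta)=\Psi_{\wh B}(\theta^*)+\wh H(\theta)h,\qquad
\wh H(\theta)=P_nD_s(\theta)+\wh B^\top(P_N-P_n)D_{\calS}(\theta).
\]
By Lemma~\ref{lem:lln} and $\wh B=O_p(1)$, we have $\wh H(\theta)\convp H$ uniformly on $\Theta_n$. Hence, with probability tending to one, $\wh H$ is invertible on $\Theta_n$, and the roots of $\Psi_{\wh B}$ in $\Theta_n$ are exactly the solutions of
\begin{equation}\label{eq:fixed}
\theta=\theta^*-\wh H(\theta)^{-1}\Psi_{\wh B}(\theta^*),
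\end{equation}
where $\wh H(\theta)^{-1}\convp H^{-1}$ uniformly on $\Theta_n$.

By Chebyshev's inequality, $P_ns$ and $(P_N-P_n)\calS$ are $O_p(n^{-1/2})$, and therefore so is $\Psi_{\wh B}(\theta^*)$. Take $\delta_n=n^{-1/4}$. With probability tending to one, the right side of \eqref{eq:fixed} is a continuous map of the closed ball $\Theta_n$ into itself, and so has a fixed point by Brouwer's theorem. This gives a consistent root; for a measurable choice, take the lexicographically smallest fixed point.

Given any consistent root $\wh\theta$, take instead $\delta_n\to0$ so slowly that $\wh\theta\in\Theta_n$ with probability tending to one. Then \eqref{eq:fixed} reads
\begin{equation}\label{eq:expand}
\wh\theta-\theta^*=-\{H^{-1}+o_p(1)\}\big\{\Psi_B(\theta^*)+(\wh B-B)^\top(P_N-P_n)\calS\big\},
\end{equation}
which is $-H^{-1}\Psi_B(\theta^*)+o_p(n^{-1/2})$. Finally, Lemma~\ref{lem:lln} applied to $\calS(\theta)$, $\calS(\theta)^{\otimes2}$ and $\calS(\theta)s(\theta)^\top$, with $\delta_n$ chosen for $\wt\theta$, gives $\wh B_m\convp V^{-1}\mE(\calS s^\top)=B^*$.

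\emph{Part (ii).} The two mean squared errors follow from part (i), since $\Psi_0(\theta^*)=P_ns$ has variance $\Sigma_\nv/n$, while $\Psi_{B^*}(\theta^*)=P_ne+P_Ng$ has variance $\Sigma_\opt/n$ by Proposition~\ref{prop:weight}. They are ordered because $\Sigma_g\succeq0$.

For the limit, write $\sqrt n(P_ne+P_Ng)=\sum_{i=1}^N\xi_i$, where the vectors $\xi_i=n^{-1/2}e_i\ind(i\le n)+n^{1/2}N^{-1}g_i$ are independent and centered. Let $G=\|e\|+\|g\|$. Then $\|\xi_i\|\le G_i/\sqrt n$ for $i\le n$ and $\|\xi_i\|\le G_i/\sqrt N$ for $i>n$. Thus, for every $\epsilon>0$,
\[
\sum_{i=1}^N\mE\{\|\xi_i\|^2\ind(\|\xi_i\|>\epsilon)\}\le2\,\mE\{G^2\ind(G>\epsilon\sqrt n)\}\to0.
\]
Under this condition, a sum of independent centered vectors whose variance converges tends to the centered normal law with the limiting variance \citep[Proposition~2.27]{Vaart1998}. Here the variance is $\Sigma_\opt\to\Sigma_\nv-(1-\pi)\Sigma_g$, and part (i) completes the proof.
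\end{proof}

\section{Proof of Theorem~\ref{thm:adapt}}\label{sec:pf_adapt}
\begin{proof}
Let $J$ be the $Kp\times p$ matrix that selects the $k$th block, so that $J^\top\calS(\theta)=s(X,\wh Y_k;\theta)$.

\emph{Part (i).} Here $s-J^\top\calS=0$, so $B^*=J$ by \eqref{eq:normal}. Thus $e=0$, $g=s$ and $\Sigma_g=\Sigma_\nv$. In \eqref{eq:expand} with $B=B^*$, we have $\Psi_{B^*}(\theta^*)=P_Ns$, and the term in $\wh B-B^*$ is $o_p(\sqrt{n/N})\,O_p(n^{-1/2})=o_p(N^{-1/2})$. The expansion follows, and the ordinary central limit theorem gives the limit.

When $N=O(n)$, the condition on $\wh B$ is just consistency. When $\wt\theta=\wh\theta^\nv$, we have $P_ns(\wt\theta)=0$ with probability tending to one. The second factor of $\wh B_n$ in \eqref{eq:plugin} is then the labeled-sample covariance of $\calS(\wt\theta)$ with $J^\top\calS(\wt\theta)$, which is the bracketed matrix times $J$. So $\wh B_n=J$ with probability tending to one, whatever $N$ is.

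\emph{Part (ii).} Suppose $J^\top\calS=\mu$. The vector $s-\mu$ is uncorrelated with every square-integrable function of $X$, and in particular with $\calS$. So again $B^*=J$ by \eqref{eq:normal}, now with $e=s-\mu$ and $g=\mu$. By Theorem~\ref{thm:safety}(ii), $\sqrt N(\wh\theta^\sada-\theta^*)$ has a centered normal limit with variance
\[
H^{-1}\{\pi^{-1}\var(s-\mu)+\var(\mu)\}H^{-\top}=\mE(\Phi^{\otimes2}).
\]

It remains to identify $\Phi$. As in \citet{Shan2025}, the bound refers to observations $(R,X,RY)$, where $R\sim\mathrm{Bernoulli}(\pi)$ is independent of $(X,Y)$ and the law $Q$ of $(X,Y)$ is unrestricted. Use the paths $dQ_t=(1+tu)\,dQ$, with $u(X,Y)$ bounded and centered. Such $u$ are dense among the centered elements of $L^2(Q)$, so these paths generate the whole tangent space. The observed-data score is
\[
\dot\ell_u=Ru+(1-R)\mE(u\mid X).
\]
By definition \citep[Section~25.3]{Vaart1998}, we must check that the parameter has derivative $\mE(\Phi\dot\ell_u)$ along each path, and that the coordinates of $\Phi$ are $L^2$ limits of scores.

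By \eqref{eq:slope}, the mean of $s(\theta)$ under $Q_t$ is $t\,\mE(su)+H_t(\theta)(\theta-\theta^*)$, where $H_t(\theta)=\mE\{(1+tu)D_s(\theta)\}$ is jointly continuous and $H_0(\theta^*)=H$. As with \eqref{eq:fixed}, for small $t$ there is a root $\theta_t$ within $|t|^{1/2}$ of $\theta^*$, and any roots $\theta_t\to\theta^*$ satisfy
\[
\frac{\theta_t-\theta^*}{t}=-H_t(\theta_t)^{-1}\mE(su)\longrightarrow-H^{-1}\big[\mE\{(s-\mu)u\}+\mE(\mu u)\big]=\mE(\Phi\dot\ell_u).
\]
Finally, each coordinate of $\Phi$ equals $\dot\ell_u$ with $u$ the corresponding coordinate of $-H^{-1}\{\pi^{-1}(s-\mu)+\mu\}$. This $u$ is centered and square integrable. Since $u\mapsto\dot\ell_u$ is an $L^2$ contraction, $\dot\ell_u$ is a limit of scores.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{sec:pf_sharp}
This section is not used in the proofs of the theorems.

\begin{proof}
In both examples $\theta^*=\mE Y=0$ and $\mE Y^2=1$. The score $y-\theta$ on $[-1,1]$ then has a unique population root, a square-integrable envelope and a constant derivative, so the original assumptions hold. By \eqref{eq:mean},
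\[
\sqrt N\,\wh\theta^\sada=\sqrt N\,P_NY+v_N^{-1}\cdot\sqrt{N/n}\,(v_N-v_n)\cdot\sqrt n\,(P_n-P_N)Y.
\]
When $n/N\to0$, the first term is $O_p(1)$, $v_N\convp1$, and the last factor tends in law to $\calN(0,1)$, which has no atom at zero. It therefore suffices to show that $\sqrt{N/n}\,|v_N-v_n|\convp\infty$ along a subsequence with $n/N\to0$. Note that $v_N-v_n=(P_N-P_n)(Y^2)+O_p(1/n)$.

\emph{Part (i).} Here $\sqrt n(v_N-v_n)\convd\calN(0,2)$ and $\sqrt N/n\to\infty$, which gives the claim.

\emph{Part (ii).} Put $N_0=1$, and choose sample sizes $(n_j,N_j)$ from the sequence with $N_j\ge16^jn_j$ and $n_j\ge N_{j-1}^2$. Let $q_j=(n_jN_j)^{-1/2}$, so that $n_jq_j\le4^{-j}$ and $N_jq_j\ge4^j$. Take disjoint events $E_j$ of probability $q_j$, put $A_j=2^{-j}q_j^{-1}\ind(E_j)$, and let $Y$ be symmetric with $Y^2=\sum_{l\ge1}A_l$. Then $\mE Y^2=1$. At $(n,N)=(n_j,N_j)$, split $(P_N-P_n)(Y^2)$ into three parts.
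\begin{itemize}
\item The sum $\sum_{l<j}A_l$ lies in $[0,N_{j-1}]$ and has mean at most one. Its contribution is centered, with variance at most $N_{j-1}/n_j\le16^{-(j-1)}$, and so is $O_p(4^{-j})$.
\item The terms with $l>j$ vanish on all $N_j$ units, except with probability at most $\sum_{l>j}N_jq_l\le\sum_{l>j}n_lq_l\le4^{-j}$.
\item We have $P_nA_j=0$ except with probability at most $n_jq_j\le4^{-j}$, while $2^jP_NA_j$ has mean one and variance at most $1/(N_jq_j)\le4^{-j}$.
\end{itemize}
Since also $2^j/n_j\to0$, we obtain $2^j(v_N-v_n)\convp1$. As $\sqrt{N_j/n_j}\ge4^j$, the claim follows.
\end{proof}

\end{document}
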